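# Partial Counterfactual Identification with Monotone Mechanisms: No Restriction for Two Treatments, an Inequality for Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactuals of a continuous outcome are identified, up to orientation, when the outcome is a strictly monotone function of one latent variable. Melnychuk, Frauen and Feuerriegel showed that bounds on the expected counterfactual outcome become trivial when both monotonicity and one-dimensionality are dropped. We ask what monotonicity achieves alone: the outcome is monotone in each of $d$ independent latent variables, in directions that may depend on the treatment.

For two treatments, it achieves nothing. *Every* joint law of the potential outcomes is generated exactly with $d=2$ and one fixed pattern of directions. If the law has a smooth positive density on a rectangle and meets a Fisher information condition, the mechanisms can be taken $C^\infty$ with nowhere vanishing partial derivatives.

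Two further results mark the limits of this construction. First, if the gradient of each mechanism may turn only by an angle $\theta<\pi/2$, then in each fixed dimension some counterfactual curves cannot even be approximated. Second, for three treatments, monotonicity implies a counterfactual inequality in every latent dimension. It limits cyclic reversals between the upper and lower tails of mass $t$, and the threshold $t=1/4$ at which it takes effect is sharp.

## 1 Introduction

A patient did badly on one drug. How would she have done on another? The answer depends on the joint law of two potential outcomes, and an experiment reveals only the marginals. The missing information must come from assumptions on the structural causal model (SCM).

Two cases are well understood. (1) Bijective generation mechanisms (BGMs) make a scalar outcome strictly monotone in a scalar noise, which identifies counterfactuals up to orientation [2]. (2) With noise of dimension $d\ge2$ and arbitrary smooth mechanisms, Melnychuk et al. [1, Theorem 1] prove that the expected counterfactual outcome of the untreated (ECOU) has non-informative bounds. Their proof bends the counterfactual level sets around one factual level set, and this motivates their Curvature Sensitivity Model.

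The passage from (1) to (2) gives up two assumptions at once. Yet the practical objection to BGMs concerns dimension: a disease has many risk factors, each of which may well act monotonically. Monotonicity also limits bending, since a level curve of a monotone function of two variables turns by at most a right angle. One might therefore hope for informative bounds between (1) and (2).

Our **main contributions** are the following.

1. We prove that two monotone noise variables generate every coupling of two potential outcomes, provided one of them may act in opposite directions under the two treatments. Under regularity conditions on the coupling, the mechanisms are smooth and strictly monotone (Theorem 1).
2. We show that, in each fixed dimension $d\geq 2$, a right angle is exactly the amount of turning needed to approximate all couplings (Theorem 2).
3. We show that the phenomenon stops at two treatments. For three, we prove a dimension-free inequality with a sharp threshold (Theorem 3).

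## 2 Related Work

**(1) Counterfactual identification.** Point identification results rely on invertible mechanisms [2, 4] or rank preservation [5]. Nasr-Esfahany and Kıcıman [3] show non-identifiability for multi-dimensional noise by rotating a Gaussian latent vector. Neither their construction nor that of [1] describes the couplings compatible with monotonicity. Partial identification typically ranges over all couplings [6, 7] or over a chosen family of copulas [8]. Monotone treatment response [9] concerns monotonicity in the treatment, whereas ours is in the noise.

**(2) Monotone functions of independent variables.** If all directions agree across treatments, Harris' inequality [10] forces positive dependence, and further constraints are known [11]. We allow the directions to disagree. Our three-treatment argument reduces to three independent sources shared in pairs. This is the triangle network, where Wolfe, Spekkens and Fritz [12] proved a related obstruction, the incompatibility of the W distribution.

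**(3) Rectangle tilings.** Planar electrical networks correspond to tilings by rectangles [13], and the areas of the tiles can be prescribed [14]. The closest mathematical work is by Abrams and Kenyon [15]. They obtain such tilings from a logarithmic variational problem. In the scaling limit, they derive our system (1) with constant right-hand side and prove a mapping theorem for it. We use their discrete construction, and the non-smooth part of Theorem 1 could also be deduced from these tiling results. For the smooth part, we prove stability and interior regularity with a variable density.

**Research gap.** We know of no earlier determination of the counterfactual laws allowed by multi-dimensional monotone noise with treatment-dependent directions.

## 3 Partial Counterfactual Identification under Monotonicity

### 3.1 Preliminaries

**SCMs.** We use the Markovian SCMs of [1]. The treatment $A$ is independent of $U\sim\mathrm{Unif}(0,1)^d$, and each treatment has positive probability. The potential outcomes are $Y_a=f_a(U)$, and $Y=Y_A$ is observed. Until Section 5, $A\in\{0,1\}$. As in [1], smoothness refers to the open cube.

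**Notation.** The data determine the distribution function $F_a$ of each $Y_a$. We call $F_a$ *regular* if its law lives on an open interval $\mathcal Y_a$ and has a positive $C^\infty$ density there. For continuous $F_a$, the *rank* $R_a=F_a(Y_a)$ is uniform, and the law of $(R_0,R_1)$ is the *copula*. The ECOU is
$$Q(y')=\mathbb E(Y_1\mid A=0,\,Y=y').$$
For smooth mechanisms without critical points, it is defined pointwise by weighting the level set $\{f_0=y'\}$ with $\|\nabla f_0\|^{-1}\mathrm d\mathcal H^{d-1}$ [1, Lemma 2]. We write $\Omega=(0,1)^2$.

**Definition 1 (Monotone SCMs).** An SCM is *monotone* if, for each $a$ and $i$, the function $f_a$ is either nondecreasing in $u_i$ on the whole cube or nonincreasing in $u_i$ on the whole cube. It is *smoothly monotone* if every $f_a$ is $C^\infty$ and no first partial derivative vanishes anywhere.

For $d=1$, monotone SCMs give only the rank-preserving and the rank-reversing coupling. These are the two BGM solutions of [1].

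### 3.2 Counterfactual Non-Identifiability

**Example 1 (A V-shaped counterfactual).** Let
$$f_1(u)=\max(u_1,u_2)^2,\qquad f_0(u)=\tfrac12\big(1+\operatorname{sign}(u_1-u_2)\,f_1(u)\big).$$
Both outcomes are uniform. Both mechanisms are nondecreasing in $u_1$. In $u_2$, $f_1$ is nondecreasing and $f_0$ is nonincreasing. Nevertheless, $Y_1=|2Y_0-1|$ almost surely.

Here $u_1$ is a factor that helps under either treatment, and $u_2$ is a factor that favours treatment 1. These two factors turn out to explain every coupling.

### 3.3 Non-Informative Bounds

**Definition 2 (Admissible copulas).** A copula density $c$ is *admissible* if it is positive and $C^\infty$ on $\Omega$ and, for every compact interval $I\subset(0,1)$,
$$\int_{I\times(0,1)}\frac{c_x^2}{c}+\int_{(0,1)\times I}\frac{c_y^2}{c}<\infty .$$

This says that both families of conditional laws have locally integrable Fisher information. It covers all nondegenerate Gaussian copulas, and all copula densities that are smooth and positive on the closed square.

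**Lemma 1 (Monotone coordinates).** *For every admissible $c$, there is a unique $C^\infty$ diffeomorphism $(v,w):\Omega\to\Omega$ with $v_x,v_y>0$ and*
$$v_xw_y=\frac c2,\qquad v_yw_x=-\frac c2. \tag{1}$$

The Jacobian of this map is $c$, so its inverse turns uniform noise into the prescribed ranks.

**Theorem 1 (Two monotone factors generate every coupling).** *Let $\pi$ be any probability law on $\mathbb R^2$.*

*(a) There is a monotone SCM with $d=2$ and $(Y_0,Y_1)\sim\pi$, whose directions are those of Example 1.*

*(b) If $\pi$ has regular marginals and an admissible copula, the SCM can be taken smoothly monotone, with $(f_0,f_1)$ a diffeomorphism onto $\mathcal Y_0\times\mathcal Y_1$. At every factual outcome, its counterfactual density is the conditional density of $\pi$.*

*(c) For fixed regular marginals, the laws in (b) are weakly dense among all couplings.*

By (a), monotonicity does not shrink the identified set of any functional of $(Y_0,Y_1)$. The dimension cannot be lowered. The opposed direction is also necessary, by Harris' inequality. Adding smoothness does not help either.

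**Corollary 1.** *Fix regular marginals with bounded supports. Among smoothly monotone SCMs with $d=2$ and these marginals, the following hold.*

*(i) For every bounded continuous $\varphi$, the infimum and supremum of $\mathbb E\varphi(Y_0,Y_1)$ equal those over all couplings.*

*(ii) For an interval $B$ with $s=\mathbb P(Y_0\in B)>0$, the infimum and supremum of $\mathbb E(Y_1\mid A=0,Y\in B)$ are the assumption-free values $s^{-1}\int_0^sF_1^{-1}$ and $s^{-1}\int_{1-s}^1F_1^{-1}$.*

*(iii) For any distinct $y'_1,\dots,y'_m\in\mathcal Y_0$ and any $q_1,\dots,q_m\in\mathcal Y_1$, a single SCM has $Q(y'_i)=q_i$ for all $i$.*

For regular marginals, the case $m=1$ of (iii) already implies Theorem 1 of [1], within a much smaller class of SCMs. The proofs are in Appendix A.

## 4 Sensitivity to the Turning Angle

The curvature in [1] measures how fast the normal turns along a level set. We now bound how far it turns, both along and across level sets.

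**Assumption $\theta$.** Each $f_a$ is $C^1$ with nonzero gradient, and $\angle(\nabla f_a(u),\nabla f_a(u'))\le\theta$ for all $u,u'$.

Smoothly monotone SCMs satisfy this with $\theta=\pi/2$. To test smaller angles, we use the counterfactual curve of Example 1,
$$T(y')=F_1^{-1}\big(|2F_0(y')-1|\big),$$
where $F_1^{-1}$ is extended continuously to $0$. The data cannot exclude this curve, because $T(Y_0)$ has the law of $Y_1$.

**Theorem 2 (The right angle is critical).** *Fix $d\ge2$ and regular marginals with bounded supports. Consider the SCMs with these marginals that satisfy Assumption $\theta$.*

*(a) If $\theta\ge\pi/2$, their couplings are weakly dense among all couplings, and $\inf\mathbb E\,(Q(Y_0)-T(Y_0))^2=0$.*

*(b) If $\theta<\pi/2$, their couplings are not dense, and this infimum is positive.*

The proof is in Appendix B.

## 5 Informative Bounds with Three Treatments

Let $A\in\{0,1,2\}$, with indices modulo 3, and let all $F_a$ be continuous. For $0<t\le1/2$, define
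$$\Pi_t=\frac13\sum_a\mathbb P\big(R_{a+1}<t\ \big|\ A=a,\ F_a(Y)>1-t\big).$$
This is the average probability that a top responder to one treatment would have been a bottom responder to the next.

Without assumptions, $\Pi_t=1$ is possible for every $t\le1/3$. Take three disjoint events $S_a$ of probability $t$, and give treatment $a$ its top ranks on $S_a$ and its bottom ranks on $S_{a-1}$. By Theorem 1, each *pair* of these potential outcomes has a monotone explanation. For $t>1/4$, the triple has none.

**Theorem 3 (A dimension-free inequality).**

*(a) Every monotone SCM with continuous marginals, of any latent dimension, satisfies*
$$\Pi_t\le1-\frac{2\sqrt t-1}{8}.$$

*(b) For any regular marginals, the supremum of $\Pi_t$ over smoothly monotone SCMs with $d=3$ is at least $\min\{1,1/(4t)\}$.*

For regular marginals, the upper end $\overline\Pi_t$ of the ignorance interval under monotonicity therefore equals 1 exactly when $t\le1/4$. Beyond this threshold the gap opens linearly:
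$$\tfrac15\big(t-\tfrac14\big)\le1-\overline\Pi_t\le4\big(t-\tfrac14\big),\qquad \tfrac14\le t\le\tfrac12 .$$
The proof is in Appendix C.

## 6 Discussion

**Implications.** For two treatments, a monotone generative model with $d\ge2$ and free directions gains no identifying power from its monotonicity. Any narrowing of its bounds comes from other restrictions, such as its architecture. With three treatments, monotonicity is a substantive assumption, however many latent variables are used.

**Limitations.** We claim no curvature bound for our mechanisms, so the results do not address Assumption $\kappa$ of [1]. We do not know whether Lemma 1 needs the Fisher information condition. The gap proved in Theorem 2 depends on $d$. In Theorem 3 the threshold and the linear order are sharp, but we do not determine $\overline\Pi_t$ above the threshold. For terciles we obtain only $0.75\le\overline\Pi_{1/3}\le0.981$.

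## Appendix A: Proofs for Section 3

We use four standard facts, the first, second and fourth for functions on planar domains.

- **(F1)** A function in $W^{1,1}_{\rm loc}$ has Lebesgue points, with finite values, outside an $\mathcal H^1$-null set. The derivative of a $BV$ function does not charge $\mathcal H^1$-null sets [16, §3.7].
- **(F2)** If $\xi\in H^1_{\rm loc}$, then $e^{|\xi|}\in L^p_{\rm loc}$ for all $p<\infty$ [17, Theorem 7.15].
- **(F3)** If $m\ge0$ is nonincreasing and $m(k')\le C\,m(k)^{3/2}(k'-k)^{-2}$ for all $k'>k\ge k_0$, then $m$ eventually vanishes [18, Ch. II, Lemma B.1].
- **(F4)** Let $\xi\in H^1_{\rm loc}$ solve $\operatorname{div}(M\nabla\xi)=\operatorname{div}G$, with $M,G$ locally bounded and $M$ locally uniformly elliptic. Then $\xi$ is locally Hölder continuous. If $M,G$ are locally $C^{k,\gamma}$, with $k\ge0$ and $0<\gamma<1$, then $\xi$ is locally $C^{k+1,\gamma}$ [17, Chs. 6 and 8].

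### A.1 An area inequality

Let $\mathcal V$ consist of the measurable $v:\Omega\to[0,1]$ whose distributional derivatives satisfy $D_xv,D_yv\ge0$. Define $\mathcal W$ likewise by $D_xw\le0\le D_yw$. Each of these derivatives is a measure of total variation at most 1, so both sets are compact in $L^1$.

Subscripts, as in $v_x$, denote the densities of the absolutely continuous parts. Let $\eta_\varepsilon$ be a standard mollifier. For $0\le g\in L^1_{\rm loc}$, put $g_*=\liminf_n g*\eta_{1/n}$. This is defined at every point and equals $g$ almost everywhere.

**Lemma 2.** *For $v\in\mathcal V$ and $w\in\mathcal W$,*
$$\int(w_y)_*\,\mathrm dD_xv+\int|w_x|_*\,\mathrm dD_yv\le1,\qquad \int(v_x)_*\,\mathrm dD_yw+\int(v_y)_*\,\mathrm d|D_xw|\le1 .$$
*In particular, $J(v,w):=\int_\Omega(v_xw_y+v_y|w_x|)\le1$.*

*Proof.* Fix an open rectangle $\Omega'\Subset\Omega$, mollifications $v^\delta,w^\varepsilon$ defined on it, and $\tau>0$. The map
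$$\big(v^\delta+\tau(x+y),\ w^\varepsilon+\tau(y-x)\big)$$
is injective on $\Omega'$. Indeed, its first component separates distinct points with $\Delta x\,\Delta y\ge0$, and its second separates the others. Its image has area at most $(1+2\tau)^2$. Changing variables and letting $\tau\to0$ gives
$$\int\chi\,\big(v^\delta_xw^\varepsilon_y+v^\delta_y|w^\varepsilon_x|\big)\le1\qquad\text{for all }\chi\in C_c(\Omega'),\ 0\le\chi\le1 .$$
Let $\delta\to0$, so that $v^\delta_x$ and $v^\delta_y$ converge weakly to $D_xv$ and $D_yv$. Use $w_y^\varepsilon\ge w_y*\eta_\varepsilon$ and $|w_x^\varepsilon|\ge|w_x|*\eta_\varepsilon$, apply Fatou's lemma along $\varepsilon=1/n$, and exhaust $\Omega$. This proves the first inequality. The reflection $x\mapsto1-x$ exchanges $\mathcal V$ and $\mathcal W$ and gives the second. ∎

### A.2 Existence and stability

A *weak solution* for $c$ is a pair in $\mathcal V\times\mathcal W$ that satisfies (1) almost everywhere.

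**Lemma 3.** *Every positive continuous probability density $c$ on $\Omega$ has a weak solution.*

*Proof.* The discrete step follows [15]. Divide $\Omega$ into $n^2$ equal squares. Index the grid vertices by $(i,j)\in\{0,\dots,n\}^2$, and each square by its lower left vertex. Orient the edges rightwards and upwards. Each square gives a quarter of its $c$-mass to each of its sides, which defines weights $m_e>0$ with sum 1.

Maximize $\sum_em_e\log\mathrm dV(e)$ over vertex functions with $V(0,0)=0$, $V(n,n)=1$ and positive increments $\mathrm dV(e)$. All increments are at most 1, so the objective tends to $-\infty$ at the boundary of this set and the maximum is attained. Stationarity says that $I(e)=m_e/\mathrm dV(e)$ is a flow from $(0,0)$ to $(n,n)$. Its value is $\sum_eI(e)\,\mathrm dV(e)=1$.

For a square $(i,j)$, let
$$W(i,j)=\sum_{k\le j}I\big((i,k)\to(i+1,k)\big)\in[0,1].$$
Let $e$ and $e'$ be the bottom and left sides of this square. By definition, $W(i,j)-W(i,j-1)=I(e)$ for $j\geq 1$. Conservation at $(i,0),\dots,(i,j)$ gives $W(i-1,j)-W(i,j)=I(e')$ for $i\geq1$. So the step functions with values $V(i,j)$ and $W(i,j)$ on the squares lie in $\mathcal V$ and $\mathcal W$. Let $(v,w)$ be a subsequential $L^1$ limit.

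For every $s>0$, we have $s\,n\,\mathrm dV(e)+s^{-1}nI(e)\ge2n\sqrt{m_e}$. The right side tends to $\sqrt{2c}$ locally uniformly, and the difference quotients on the left converge as distributions. Thus
$$sD_xv+s^{-1}D_yw\ge\sqrt{2c}.$$
Take absolutely continuous parts and minimize over rational $s$. This gives $v_xw_y\ge c/2$ almost everywhere. The vertical edges give $v_y|w_x|\ge c/2$ in the same way. Since $J(v,w)\le1=\int c$, both are equalities. ∎

**Lemma 4.** *Let $(v,w)$ and $(\tilde v,\tilde w)$ be weak solutions for positive probability densities $c$ and $\tilde c$. Put $\alpha=\log(v_x/\sqrt c)$ and $\beta=\log(v_y/\sqrt c)$, and define $\tilde\alpha,\tilde\beta$ likewise. Then*
$$\int\sqrt{c\tilde c}\,\big[(\alpha-\tilde\alpha)^2+(\beta-\tilde\beta)^2\big]\le2\,\big\|\sqrt c-\sqrt{\tilde c}\big\|_2^2 .$$

*Proof.* By Lemma 2 and (1),
$$2\ge J(v,\tilde w)+J(\tilde v,w)=\int\sqrt{c\tilde c}\,\big[\cosh(\alpha-\tilde\alpha)+\cosh(\beta-\tilde\beta)\big].$$
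Now use $\cosh z\ge1+z^2/2$ and $\|\sqrt c-\sqrt{\tilde c}\|_2^2=2-2\int\sqrt{c\tilde c}$. ∎

### A.3 Proof of Lemma 1

Let $(v,w)$ be a weak solution for the admissible density $c$.

**Step 1: the logarithms of the derivatives lie in $H^1_{\rm loc}$.** Both $e^\alpha=v_x/\sqrt c$ and $e^{-\alpha}=2w_y/\sqrt c$ are locally integrable, so $\alpha\in L^2_{\rm loc}$. The same holds for $\beta$.

Take $\chi\in C_c^\infty(0,1)$ and $\phi_h(x)=x+h\chi(x)$, which is an increasing diffeomorphism for small $h$. Composing $(v,w)$ with $(x,y)\mapsto(\phi_h(x),y)$ gives a weak solution for
$$c_h(x,y)=\phi_h'(x)\,c(\phi_h(x),y).$$
By admissibility, $\partial_h\sqrt{c_h}$ is bounded in $L^2(\Omega)$ for small $h$. Hence $\|\sqrt{c_h}-\sqrt c\|_2=O(|h|)$.

On an open interval where $\chi=1$, the new solution has $\tilde\alpha(x,y)=\alpha(x+h,y)$, and similarly for $\beta$. Lemma 4 therefore bounds the $x$-difference quotients of $\alpha$ and $\beta$ in $L^2_{\rm loc}$. The same argument applies in $y$. By (1), the logarithms of $v_x,v_y,w_y,|w_x|$ all lie in $H^1_{\rm loc}$.

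**Step 2: there are no singular parts.** By Jensen's inequality, $w_y*\eta_\varepsilon\ge\exp((\log w_y)*\eta_\varepsilon)$. By Step 1 and (F1), $(w_y)_*>0$ outside an $\mathcal H^1$-null set. The same holds for the other three derivatives.

In each inequality of Lemma 2, the absolutely continuous parts already contribute $\int c=1$. So the singular parts are carried by $\mathcal H^1$-null sets, and they vanish by (F1). Hence $v,w\in W^{1,1}$.

**Step 3: an elliptic equation.** Put $\xi=\log v_x$, $\zeta=\log v_y$, $\sigma=e^{\xi-\zeta}$ and $\ell=\log c$. By (F2), the chain rule applies to $e^{\pm\xi}$ and $e^{\pm\zeta}$, and $\sigma^{\pm1}\in L^p_{\rm loc}$ for all finite $p$. Equality of the mixed derivatives of $v$ and of $w$ reads
$$(e^\xi)_y=(e^\zeta)_x,\qquad(ce^{-\xi})_x+(ce^{-\zeta})_y=0 .$$
Equivalently,
$$M\nabla\xi-G=(-\zeta_y,\zeta_x),\qquad M=\operatorname{diag}(\sigma^{-1},\sigma),\qquad G=(\ell_y+\sigma^{-1}\ell_x,\,0). \tag{2}$$
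The field $(-\zeta_y,\zeta_x)$ is divergence free and lies in $L^2_{\rm loc}$. It is therefore orthogonal to the gradient of every compactly supported $H^1$ function.

**Step 4: boundedness and smoothness.** Around any point, choose a disc $B\Subset\Omega$ on whose boundary the trace of $\xi$ is bounded. Almost every small radius works, because $\xi$ is $H^1$ on almost every circle.

For large $k$, we have $(\xi-k)_+\in H^1_0(B)$. Let $B_k=B\cap\{\xi>k\}$. Testing (2) with this function and applying Cauchy–Schwarz gives $\int_{B_k}M\nabla\xi\cdot\nabla\xi\le\int_{B_k}M^{-1}G\cdot G$. Consequently,
$$\int_{B_k}|\nabla\xi|\le\Big(\int_{B_k}(\sigma+\sigma^{-1})\Big)^{1/2}\Big(\int_{B_k}M^{-1}G\cdot G\Big)^{1/2}\le C|B_k|^{3/4},$$
since both integrands lie in $L^4(B)$. The embedding $W^{1,1}_0\subset L^2$ now gives
$$(k'-k)\,|B_{k'}|^{1/2}\le C|B_k|^{3/4}\qquad(k'>k).$$
By (F3), $\xi$ is bounded above on $B$. The same argument applies to $-\xi$ and, after exchanging $x$ and $y$, to $\pm\zeta$.

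Thus $M$ is locally uniformly elliptic and $G$ is locally bounded. By (F4), $\xi$ and $\zeta$ are locally Hölder continuous. The coefficients of their equations are smooth functions of $(x,y,\xi,\zeta)$, so repeated use of (F4) gives $\xi,\zeta\in C^\infty$. Hence $v,w\in C^\infty$.

**Step 5: bijectivity and uniqueness.** We now have $v_x,v_y,w_y>0>w_x$, and the Jacobian is $c$. As in Lemma 2, the map is injective. Its image is an open subset of $\Omega$ of area 1, and is therefore dense.

For points $(x,y),(x',y')$ with images $(v,w),(v',w')$, the signs of the derivatives give
$$v>v',\ w>w'\ \Rightarrow\ y>y',\qquad\qquad v>v',\ w<w'\ \Rightarrow\ x>x'. \tag{3}$$
For example, if $y\le y'$, then $v\le v'$ when $x\le x'$, and $w\le w'$ when $x\ge x'$.

Let $u\in\Omega$, and take points $z_n$ whose images tend to $u$. Choose an image point in each of the four open quadrants around $u$. By (3), their preimages confine $z_n$ to a compact rectangle in $\Omega$ for large $n$. So $u$ lies in the image, and the map is a diffeomorphism of $\Omega$.

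Finally, Lemma 4 with $\tilde c=c$ shows that two solutions have the same derivatives. Both map onto $\Omega$, so they coincide. ∎

### A.4 Proof of Theorem 1

**(b)** Let $(g_0,g_1)$ be the inverse of the map in Lemma 1. It sends the uniform law to $c$, and its derivative is
$$\frac1c\begin{pmatrix}w_y&-v_y\\-w_x&v_x\end{pmatrix},\qquad\text{with signs}\quad\begin{pmatrix}+&-\\+&+\end{pmatrix}.$$
Set $f_a=F_a^{-1}\circ g_a$. Parametrize the curve $\{f_0=y'\}$ by $y=f_1$. Writing $\pi$ also for the joint density, we get
$$\frac{\mathrm d\mathcal H^1}{\|\nabla f_0\|}=\frac{\mathrm dy}{|\det D(f_0,f_1)|}=\pi(y',y)\,\mathrm dy .$$
Admissibility makes $x\mapsto\sqrt{c(x,\cdot)}$ continuous in $L^2$, so $\int c(x,y)\,\mathrm dy=1$ for every $x$. The normalization is therefore correct at every $y'$. The argument for the other treatment is symmetric.

**(a) and (c).** By Sklar's theorem, $\pi$ is the law of $(F_0^{-1}(R_0),F_1^{-1}(R_1))$ for some uniform $R_0,R_1$. We use the Bernstein approximation [19]. Conditionally independently, replace each $R_a$ by a $\mathrm{Beta}(i,n+1-i)$ variable with $i=\lceil nR_a\rceil$. Then mix in the independence copula with weight $1/n$. The resulting copulas converge weakly to the law of $(R_0,R_1)$. Their densities are polynomials that are positive on the closed square, hence admissible. This proves (c).

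The corresponding maps $g_a^n$ are bounded and monotone, so a subsequence converges almost everywhere. Along it, set $g_a=\limsup_ng_a^n$. These functions have the required monotonicity everywhere, and $(g_0,g_1)(U)$ has the law of $(R_0,R_1)$. They take values in $(0,1)$, because a value 0 or 1 at an interior point would create an atom. Setting $f_a=F_a^{-1}\circ g_a$ proves (a). ∎

### A.5 Proof of Corollary 1

Part (i) follows from Theorem 1(c). So does (ii), because $y_1\mathbf 1_B(y_0)$ is bounded and almost surely continuous under every coupling. The extreme couplings give the event $\{Y_0\in B\}$ the lowest or the highest ranks of $Y_1$.

For (iii), choose densities $r_i(y)\propto e^{\lambda_iy}$ on $[0,1]$ with $\int F_1^{-1}r_i=q_i$. This is possible by the intermediate value theorem. Choose smooth functions $\psi_i$ with disjoint supports such that
$$\psi_i(F_0(y_i'))=1,\qquad\int_0^1\psi_i=0,\qquad-\varepsilon\le\psi_i\le1,$$
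where $\varepsilon\max_i\|r_i\|_\infty<1$. Then $c(x,y)=1+\sum_i\psi_i(x)(r_i(y)-1)$ is a smooth positive copula density on the closed square, and $c(F_0(y'_i),\cdot)=r_i$. Apply Theorem 1(b). ∎

## Appendix B: Proof of Theorem 2

**(a)** Use Theorem 1(c), leaving $d-2$ coordinates unused. Approximating the coupling $Y_1=T(Y_0)$ makes $\mathbb E(Y_1-T(Y_0))^2$ tend to 0. Jensen's inequality gives the claim for $Q$.

**(b)** Put $\gamma=\pi/2-\theta$. Let $C_a$ be the closed convex cone generated by the gradients of $f_a$. Since $\cos\theta>0$, bilinearity and the triangle inequality give $\langle p,p'\rangle\ge\cos\theta\,|p||p'|$ for all $p,p'\in C_a$.

*A common cone of directions.* For some sign $\epsilon\in\{\pm1\}$, every angle between $C_0$ and $\epsilon C_1$ is at least $\gamma$. Otherwise there are nonzero $p,p'\in C_0$ and $q,q'\in C_1$ with $\angle(p,q)<\gamma$ and $\angle(p',-q')<\gamma$. The chain $q',q,p,p',-q'$ would then give $\pi<2\theta+2\gamma=\pi$.

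Consider the convex hull of the unit vectors in $C_0\cup(-\epsilon C_1)$. Each of its points has the form $p-q$, with $p\in C_0$, $q\in\epsilon C_1$ and $|p|+|q|\ge\sqrt{\cos\theta}$. Its norm is therefore at least
$$s=\sqrt{\cos\theta}\,\sin(\gamma/2)>0.$$
Let $e$ be the unit vector towards the point of the hull nearest the origin. Then $\langle e,n\rangle\ge s$ for all the unit vectors $n$ above. So $R_0$ and $-\epsilon R_1$ are nondecreasing along every direction in
$$K=\{\lambda z:\lambda\ge0,\ |z-e|\le s\}.$$
Put $D=R_1-|2R_0-1|$. If $\epsilon=-1$, replace $R_0$ by $1-R_0$ and $K$ by $-K$, which leaves $D$ unchanged. In either case, $R_0$ is now nondecreasing and $R_1$ is nonincreasing along $K$.

*Comparing two units.* Let $U'$ be an independent copy of $U$, and mark its values with primes. With probability at least $3/4$, $U$ is at distance at least $1/(8d)$ from the boundary of the cube. Hence the event $E=\{R_0>1/2,\ U'-U\in K\}$ has probability at least
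$$\rho=\tfrac14\operatorname{vol}\{z\in K:|z|\le1/(8d)\}>0,$$
which depends only on $\theta$ and $d$. On $E$, we have $R_0'\ge R_0>1/2$ and $R_1'\le R_1$, so $D-D'\ge2|R_0'-R_0|$. Also $\mathbb P(|R_0'-R_0|\le\rho/4)\le\rho/2$. Therefore
$$\mathbb E|D|\ge\tfrac12\,\mathbb E|D-D'|\ge\rho^2/8 .$$
This excludes weak convergence to the coupling $Y_1=T(Y_0)$.

Write $T=T(Y_0)$. Since $D=F_1(Y_1)-F_1(T)$ and $F_1$ is uniformly continuous, $\mathbb E(Y_1-T)^2\ge\delta$ for some $\delta=\delta(\theta,d,F_1)>0$. The variables $Y_1$ and $T$ have the same law, so
$$\delta\le\mathbb E(Y_1-T)^2=2\,\mathbb E\big[T\,(T-Q(Y_0))\big]\le2\|T\|_2\,\|T-Q(Y_0)\|_2 .$$
This gives the positive lower bound. ∎

## Appendix C: Proof of Theorem 3

**Lemma 5.** *Let $X_0,X_1,X_2$ be independent. For each $a$ modulo 3, let $Z_a\in[0,1]$ be a function of $(X_a,X_{a+1})$ with mean $t>0$. Then*
$$\sum_a\mathbb E\,Z_{a-1}Z_a\ge\frac{3t}{4}\,(2\sqrt t-1).$$

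*Proof.* Put $\varphi_a=\mathbb E(Z_a\mid X_a)$, $\psi_a=\mathbb E(Z_{a-1}\mid X_a)$ and $\lambda=\sqrt t/2$. Conditional independence given $X_a$ yields $\mathbb EZ_{a-1}Z_a=\mathbb E\varphi_a\psi_a$. Define three events that depend only on $X_a$:
$$O_a=\{\max(\varphi_a,\psi_a)<\lambda\},\qquad P_a=\{\varphi_a\ge\psi_a\}\setminus O_a,\qquad N_a=\{\varphi_a<\psi_a\}\setminus O_a .$$
A union bound gives
$$t\le\mathbb E\big[Z_a\mathbf 1_{P_a}\mathbf 1_{N_{a+1}}\big]+\mathbb E\big[\varphi_a\mathbf 1_{P_a^c}\big]+\mathbb E\big[\psi_{a+1}\mathbf 1_{N_{a+1}^c}\big].$$
The first term is at most $t$ and at most $\mathbb P(P_a)\mathbb P(N_{a+1})$. It is thus at most their geometric mean, which is at most $\lambda(\mathbb P(P_a)+\mathbb P(N_{a+1}))$. Summing over $a$ gives $3t\le\sum_a\mathbb E\Gamma_a$, where
$$\Gamma_a=\begin{cases}\varphi_a+\psi_a&\text{on }O_a,\\ \lambda+\min(\varphi_a,\psi_a)&\text{elsewhere.}\end{cases}$$
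In both cases, $\Gamma_a\le\lambda+\varphi_a\psi_a/\lambda$. On $O_a$, this is the inequality $(\lambda-\varphi_a)(\lambda-\psi_a)\ge0$. Elsewhere, it follows from $\max(\varphi_a,\psi_a)\ge\lambda$. Hence $\sum_a\mathbb E\varphi_a\psi_a\ge3\lambda(t-\lambda)$, which is the claim. ∎

**Proof of (a).** Fix a direction of monotonicity for each treatment and coordinate. For each coordinate, either all three directions agree or exactly one treatment differs. Let $X_a$ collect the coordinates at which treatment $a$ differs. The three blocks, some possibly empty, are independent.

Put $H_a=\{R_a>1-t\}$ and $L_a=\{R_a<t\}$. Since $A$ is independent of $U$,
$$3t\,\Pi_t=\sum_a\mathbb P(H_a\cap L_{a+1}).$$
Let $h_a$ and $l_a$ be the conditional probabilities of $H_a$ and $L_{a+1}$ given $(X_a,X_{a+1})$. Put $Z_a=(h_a+l_a)/2$, which has mean $t$.

Treatments $a$ and $a+1$ have the same direction in every coordinate outside $(X_a,X_{a+1})$. After reflecting some of those coordinates, $H_a$ is increasing in them and $L_{a+1}$ is decreasing. By Harris' inequality [10], an increasing and a decreasing event are nonpositively correlated under a product measure. Thus
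$$\mathbb P(H_a\cap L_{a+1})\le\mathbb E\,h_al_a\le\mathbb EZ_a^2 .$$
The events $H_a$ and $L_a$ are disjoint, so $Z_{a-1}Z_a\le Z_a\mathbf 1_{H_a^c}+Z_{a-1}\mathbf 1_{L_a^c}$. Summing and taking expectations,
$$\sum_a\mathbb EZ_{a-1}Z_a\le\sum_a\mathbb E\big[Z_a(2-\mathbf 1_{H_a}-\mathbf 1_{L_{a+1}})\big]=2\sum_a\mathbb E\,Z_a(1-Z_a)\le6t\,(1-\Pi_t).$$
Lemma 5 now gives $1-\Pi_t\ge(2\sqrt t-1)/8$. ∎

**Proof of (b).** Put $\tau=\min(t,1/4)$, and index the three coordinates modulo 3. The sets
$$S_a=\{u_a>1-\sqrt\tau,\ u_{a+1}<\sqrt\tau\}$$
are disjoint and have volume $\tau$. The function $k_a=\mathbf 1_{S_a}-\mathbf 1_{S_{a-1}}$ is nondecreasing in $u_a$ and nonincreasing in the other two coordinates.

Pass to the standard Gaussian coordinates $z_i=\Phi^{-1}(u_i)$. Replace each one-dimensional indicator by a smooth monotone step of width $\varepsilon$, and add $\varepsilon(z_a-z_{a+1}-z_{a-1})$. Call the result $k_a^\varepsilon$. Its first partial derivatives have absolute value at least $\varepsilon$, and its derivatives of every positive order are bounded.

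The equation $k_a^\varepsilon=k$ can therefore be solved for $z_a$. The solution has a positive $k$-derivative and bounded derivatives of every positive order. The distribution function $G_a$ of $k_a^\varepsilon$ is the expectation of $\Phi$ at this solution, so it is $C^\infty$ with positive derivative. Hence $f_a=F_a^{-1}\circ G_a\circ k_a^\varepsilon$ defines a smoothly monotone SCM with the required marginals.

As $\varepsilon\to0$, we have $k_a^\varepsilon\to k_a$ almost everywhere. So at almost every point of $S_a$, $\liminf R_a\ge1-\tau$ and $\limsup R_{a+1}\le\tau$. The ranks are uniform for every $\varepsilon$, so no mass accumulates at these thresholds, and $\mathbb P(S_a\setminus(H_a\cap L_{a+1}))\to0$. Therefore $\liminf\Pi_t\ge\tau/t$. ∎
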